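# Near-Optimal Updates of Partial Ancestral Graphs under Streaming Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When features arrive over time, a causal graph should be updated instead of relearned. De Miguel, Bielza and Larrañaga (2026) proved that their algorithm FCI-SF returns the maximally informative partial ancestral graph (PAG) after every batch. Their theorem does not bound the cost. In fact, one arrival can force FCI-SF to run $n2^{n-1}$ conditional independence tests, whatever PAG it has learned on the $n$ old features.

We determine the optimal worst-case number of tests, up to a logarithmic factor, for **every old PAG and every batch size**, with no restriction on how the new features attach. For one new feature, it is governed by the number of *ancestral blankets* of the old PAG. For two or more, it is governed by the number of sets that are ancestral in some member of the old equivalence class. Our algorithm, AB-SF, is sound and complete under the same hypotheses as FCI-SF. It takes polynomial time per test and uses $O(Q\log 2Q)$ tests when the optimum is $Q$. If the old PAG has bounded degree, it is optimal within a constant factor. The lower bound also holds for adaptive randomized algorithms.

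**Keywords:** causal discovery, streaming features, latent confounding, partial ancestral graphs, query complexity

## 1 Introduction

Causal relations must often be inferred from observational data, and the list of measured variables is rarely final. In the streaming features (SF) setting, variables become observable in successive batches. A variable that has not yet arrived may confound those that have, so latent variables are intrinsic to this setting.

Constraint-based methods handle latent variables through conditional independence (CI) tests. The fast causal inference (FCI) algorithm (Spirtes et al. 1995; Zhang 2008) turns their outcomes into a PAG. De Miguel et al. (2026) made it incremental and proved that the resulting algorithm, FCI-SF, is correct after every batch (their Theorem 6 and Corollary 7).

The purpose of an incremental method is to save tests, and that theorem leaves open how many can be saved. We answer this question for each old PAG separately. Our contributions are as follows:

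- We identify a family of conditioning sets, determined by the old PAG alone, that suffices to incorporate any new feature.
- We give an algorithm, AB-SF (ancestral blankets for SF), that lists this family with polynomial delay and has the same correctness guarantee as FCI-SF.
- We prove a lower bound for every old PAG and batch size. AB-SF meets it within a logarithmic factor.
- We characterize the classes of old PAGs that admit polynomial-time updates.

Section 2 reviews earlier work, and Section 3 states the definitions and published results we use. Section 4 examines FCI-SF. Section 5 presents the method and the main result, Theorem 3. Section 6 evaluates the bounds on several graph families, and Section 7 concludes. Appendix A completes the proofs.

## 2 Related Work

### 2.1 Test Complexity with a Fixed Feature Set

FCI+ (Claassen et al. 2013) learns a PAG of maximum degree $k$ with $O(n^{2(k+2)})$ tests. L-MARVEL (Akbari et al. 2021) has a bound exponential in a parameter that is at least the largest in-degree, together with a nearly matching lower bound in that parameter. Without latent variables, Franquesa Monés et al. (2026) use $n^{O(s)}$ tests and show that $2^{\Omega(s)}$ are needed, where $s$ is the size of the largest undirected clique of the essential graph. These parameters describe the graph still to be learned, and the bounds do not use a previously learned marginal.

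Several ideas below have antecedents. Markov blankets relative to ancestral sets come from the ordered local Markov property of Richardson (2003). Jeong et al. (2025) list related constraints with polynomial delay for a single known graph. Lower bounds based on deleting one edge that few tests can detect appear in Akbari et al. (2021) and Zhang et al. (2024).

We also need to decide which sets are ancestral in some member of an equivalence class. Related orientation problems are solved by Andrews et al. (2020) and Wang et al. (2022), whereas general arrowhead constraints are NP-hard (Wang and Zhou 2026). For a PAG with only circle marks, our criterion is the induced-path convexity of Farber and Jamison (1986). Its easy direction is the usual argument for invariant ancestors (see Mooij and Claassen 2020, Proposition 4).

### 2.2 Incremental Causal Discovery

The study of causal discovery with SF goes back to the local method of Yu et al. (2010). Kalantari et al. (2025) add a variable to a Bayesian network when the old and new distributions both have perfect directed acyclic maps. FCI-SF is the closest work to ours, since it allows latent confounding and is complete. We know of no earlier near-optimal bound for updating a given PAG. Table 1 summarizes the comparison.

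**Table 1:** Guarantees of complete algorithms that allow latent confounding.

| Algorithm | Incremental | Test bound depends on | Near-optimal for every old PAG |
|---|---|---|---|
| FCI+ | No | New graph | No |
| L-MARVEL | No | New graph | No |
| FCI-SF | Yes | No bound given | No |
| AB-SF | Yes | Old PAG and batch size | Yes |

## 3 Formal Framework

As in De Miguel et al. (2026), causal graphs have directed and bidirected edges, and there is no selection bias. The symbol $\ast$ stands for any edge mark. We write $An(J)$ for the ancestors of a vertex set $J$, including $J$ itself, and $\mathcal G[J]$ for the induced subgraph. A set $A$ is *ancestral* if $An(A)=A$. A graph is *ancestral* if it has no directed cycle and no bidirected edge between a vertex and one of its ancestors.

An interior vertex of a path is a *collider* if both of its edges on the path point into it. A *collider path* is a path whose interior vertices are all colliders. Single edges count as collider paths. A path $\langle X,Y,Z\rangle$ is *unshielded* if $X$ and $Z$ are nonadjacent, and it is a *v-structure* if in addition $Y$ is a collider.

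A path $\langle C_0,\dots,C_m,Z,U\rangle$ with $m\ge1$ is *discriminating for $Z$* if $C_0$ is not adjacent to $U$ and each of $C_1,\dots,C_m$ is a collider on the path and a parent of $U$.

### 3.1 CI Models

A path is *m-connecting* given $S$ if its colliders lie in $An(S)$ and its other interior vertices lie outside $S$. If no such path joins $X$ and $Y$, we write $X\perp_m Y\mid S$. A *maximal ancestral graph* (MAG) is an ancestral graph in which every nonadjacent pair is m-separated by some set.

The *augmented graph* of $\mathcal G$ is the undirected graph that joins two vertices whenever a collider path connects them. We use two results of Richardson and Spirtes (2002).

**(F1)** Nonadjacent vertices $X,Y$ of a MAG are m-separated by $An(\{X,Y\})\setminus\{X,Y\}$.

**(F2)** In an ancestral graph $\mathcal G$, we have $X\perp_m Y\mid S$ if and only if $S$ separates $X$ from $Y$ in the augmented graph of $\mathcal G[An(\{X,Y\}\cup S)]$.

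### 3.2 Graphical Equivalence Classes

MAGs with the same m-separations are *Markov equivalent*. Throughout, a PAG $\mathcal P$ is maximally informative: it shows every mark shared by the MAGs of its class $[\mathcal P]$, and a circle elsewhere. Its *circle graph* consists of its vertices and its ${\circ}{-}{\circ}$ edges.

**(F3)** (Spirtes and Richardson 1996) Two MAGs are equivalent if and only if they have the same adjacencies and v-structures, and, on every path that is discriminating for a vertex in both, that vertex has the same collider status in both.

The next three results are from Zhang (2008).

**(F4)** Given the skeleton of a MAG and one separating set for each nonadjacent pair, the FCI orientation rules return its PAG in polynomial time without further tests.

**(F5)** If $\mathcal P$ contains a path $U\,{\ast}{\to}\,X\,{\circ}{-}{\ast}\,Y$, then it contains $U\,{\ast}{\to}\,Y$.

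**(F6)** The circle graph is chordal. Replacing every ${\circ}{\to}$ by $\to$, and orienting the circle graph acyclically without v-structures, always yields a member of $[\mathcal P]$.

We also use Lemma 1 of Zhang and Spirtes (2005).

**(F7)** Replacing $Z\to U$ by $Z\leftrightarrow U$ in a MAG yields an equivalent MAG if and only if:

- (t1) there is no other directed path from $Z$ to $U$;
- (t2) $Y\to Z$ implies $Y\to U$, and $Y\leftrightarrow Z$ implies $Y\,{\ast}{\to}\,U$;
- (t3) no discriminating path for $Z$ ends with $Z,U$.

### 3.3 Latent Projection and the Update Problem

The *latent projection* $L(\mathcal G,\mathbf O)$ is a MAG on $\mathbf O$ with the same m-separations and ancestor relations among $\mathbf O$ as $\mathcal G$ (Richardson and Spirtes 2002). In particular, if $D$ is ancestral in $\mathcal G$, then $D\cap\mathbf O$ is ancestral in $L(\mathcal G,\mathbf O)$.

**Definition 1** (Update problem). Let $\mathcal P$ be a PAG on a set $\mathbf O$ of $n$ old features, and let $\mathbf H$ be a batch of $b\ge1$ new features. An *extension* of $\mathcal P$ is a MAG $\mathcal G$ on $\mathbf O\cup\mathbf H$ with $L(\mathcal G,\mathbf O)\in[\mathcal P]$. An *update algorithm* receives $\mathcal P$ and must return the PAG of an unknown extension. A *test* $(X,Y\mid S)$, for two vertices and a set of other vertices, reveals whether $X\perp_mY\mid S$ in that extension. We write $Q_b(\mathcal P)$ for the least worst-case number of tests of any deterministic adaptive update algorithm.

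Under the Markov and faithfulness assumptions, these tests are the queries to a CI oracle. A test is *new* if it involves a new feature. The answers to all other tests are determined by $\mathcal P$.

## 4 The FCI-SF Algorithm

FCI-SF keeps the old skeleton, joins each new feature to every other feature, and runs FCI while skipping the tests that are not new. For each edge, its first phase tries subsets of the neighbors of each endpoint until it finds a separating set. It discards the old edge marks.

To examine its cost, take $\mathcal M\in[\mathcal P]$ and order the new features. Make each one a child of all old features and all earlier new features. Call the result the *full extension* $\mathcal G^\top$. Since $\mathbf O$ is ancestral in it, (F2) shows that its m-separations among old features are those of $\mathcal M$. Hence it is a MAG and an extension of $\mathcal P$.

**Proposition 1.** *Every new test reports dependence in $\mathcal G^\top$. For every $\mathcal P$ and $b=1$, FCI-SF performs at least $n2^{n-1}$ tests on $\mathcal G^\top$.*

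*Proof.* If an endpoint of the test is new, the endpoints are adjacent. Otherwise the conditioning set contains a common child of the endpoints. So the new feature $H$ keeps all $n$ neighbors, and the first phase tests $(H,X\mid S)$ for every $X\in\mathbf O$ and $S\subseteq\mathbf O\setminus\{X\}$. □

## 5 The Proposed Method

### 5.1 Separating Sets under Feature Arrival

Let $\mathcal M\in[\mathcal P]$ and $X\in J\subseteq\mathbf O$. Write $Mb_J(X)$ for the set of vertices other than $X$ that are joined to $X$ by a collider path in $\mathcal M[J]$.

This set does not depend on $\mathcal M$. Indeed, induced subgraphs of MAGs are MAGs, and the conditions of (F3) pass to induced subgraphs. So all the graphs $\mathcal M[J]$ are equivalent. Moreover, $Z\in Mb_J(X)$ holds exactly when $X$ and $Z$ are m-connected in $\mathcal M[J]$ given $J\setminus\{X,Z\}$.

**Definition 2** (Ancestral blankets). Let $\mathcal A(\mathcal P)$ be the family of subsets of $\mathbf O$ that are ancestral in at least one member of $[\mathcal P]$. The family of *ancestral blankets* of $X$ is

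$$\mathcal B(X)=\{Mb_A(X): X\in A\in\mathcal A(\mathcal P)\}.$$

Many ancestral sets can give the same blanket. For example, an edgeless PAG has $2^n$ ancestral sets but only one blanket per vertex. Nevertheless, blankets detect every nonadjacency created by one arrival.

**Proposition 2** (Blanket separation property). *Let $\mathcal G$ be an extension of $\mathcal P$ by one feature $H$. Let $X\in\mathbf O$, and let $Y$ be either $H$ or a neighbor of $X$ in $\mathcal P$. Put $A=An_{\mathcal G}(\{X,Y\})\cap\mathbf O$ and $B=Mb_A(X)$. Then $B\in\mathcal B(X)$. If $X$ and $Y$ are nonadjacent in $\mathcal G$, then*

$$X\perp_m Y\mid (B\cup\{H\})\setminus\{Y\}.$$

*Proof.* The set $A$ is ancestral in $\mathcal M=L(\mathcal G,\mathbf O)$, so $B\in\mathcal B(X)$. Suppose $X$ and $Y$ are nonadjacent in $\mathcal G$, and put $D=An_{\mathcal G}(\{X,Y\})$. Then $D=A\cup\{H\}$. Otherwise $Y$ would be old, and (F1) would separate it from $X$ using old features, although the two are adjacent in $\mathcal M$.

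Let $\Gamma$ be the augmented graph of $\mathcal G[D]$. By (F1) and (F2), $X$ and $Y$ are nonadjacent in $\Gamma$. Let $Z\in A$ be a neighbor of $X$ in $\Gamma$. We check that $X$ and $Z$ are m-connected in $\mathcal G$ given $A\setminus\{X,Z\}$.

- If $Y$ is old, then $An_{\mathcal G}(A)=D$, and (F2) applies.
- If $Y=H$, a collider path from $X$ to $Z$ in $\mathcal G[D]$ avoids $H$, because otherwise an initial segment would join $X$ to $H$ in $\Gamma$. This path is therefore m-connecting.

The same m-connection holds in $\mathcal M$. Since $A$ is ancestral in $\mathcal M$, (F2) gives $Z\in B$.

Thus $(B\cup\{H\})\setminus\{Y\}$ contains every neighbor of $X$ in $\Gamma$. It is a subset of $D\setminus\{X,Y\}$, so (F2) gives the separation. □

### 5.2 The AB-SF Algorithm

Proposition 5 in Appendix A shows that every $J\subseteq\mathbf O$ has a smallest superset $\mathrm{cl}(J)$ in $\mathcal A(\mathcal P)$, computable in polynomial time. For $X\in J$, define the *free neighbors* of $X$ in $J$ by

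$$Fr(X,J)=\{Y\in J\cap Adj_{\mathcal P}(X): Y\notin\mathrm{cl}(J\setminus\{Y\})\}.$$

AB-SF starts from the graph with no vertices. It processes the features of each batch one at a time, in any fixed order, as follows.

**Require:** current PAG $\mathcal P$, one new feature $H$, and a CI test

**Ensure:** the PAG that includes $H$

- **Phase 1:** Build $\mathcal M\in[\mathcal P]$ by (F6), and obtain separating sets for its nonadjacent pairs by (F1). Take the skeleton of $\mathcal P$ and join $H$ to every vertex.
- **Phase 2:** For each vertex $X$ of $\mathcal P$, list $\mathcal B(X)$ by calling List$(X,\emptyset,\emptyset)$.
- **Phase 3:** For each such $X$, each $B\in\mathcal B(X)$ and each $Y\in\{H\}\cup Fr(X,B\cup\{X\})$, test $(X,Y\mid(B\cup\{H\})\setminus\{Y\})$. On independence, delete the edge between $X$ and $Y$ and record the conditioning set.
- **Phase 4:** Orient the resulting skeleton by (F4).

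**Algorithm 1** List$(X,B,E)$

1. If $\mathrm{cl}(B\cup\{X\})\cap E\ne\emptyset$, return.
2. Let $Z$ be the first vertex outside $B\cup E\cup\{X\}$ with $Z\in Mb_{B\cup\{X,Z\}}(X)$.
3. If there is no such vertex, output $B$ and return.
4. Call List$(X,B\cup\{Z\},E)$ and List$(X,B,E\cup\{Z\})$.

The tests of Phase 3 depend only on $\mathcal P$. They can be prepared before $H$ arrives and run in parallel.

The cost is expressed through three counts:

$$N=\sum_{X\in\mathbf O}|\mathcal B(X)|,\qquad a_0=|\mathcal A(\mathcal P)|,\qquad a_1=\sum_{A\in\mathcal A(\mathcal P)}|A|.$$

With $\Delta$ the maximum degree of $\mathcal P$, put

$$W_b(\mathcal P)=bN+b(2^{b-1}-1)\,a_1+\binom b2 2^{b-2}a_0,\qquad \lambda=\min\{\Delta,\log_2N\}.$$

Note that $W_1=N$. If $\mathbf O$ is empty, set $\lambda=0$.

**Theorem 3.** *Suppose that the distribution of all features is Markov and faithful to a MAG $\mathcal G^*$, that the features arrive in batches, and that a CI oracle is available.*

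*(i) After every batch, AB-SF returns the maximally informative PAG of the latent projection of $\mathcal G^*$ onto the observed features.*

*(ii) Starting from a PAG $\mathcal P$, it processes a batch of size $b$ with at most $(8+4\lambda/b)\,W_b(\mathcal P)$ tests. For $b=1$ it uses at most $(1+\lambda)N$ tests. It spends time polynomial in $n+b$ per test and per feature.*

*(iii) For every PAG $\mathcal P$ and every $b\ge1$, we have $Q_b(\mathcal P)\ge W_b(\mathcal P)/2$. A randomized update algorithm that is correct with probability at least $2/3$ on each extension makes at least $W_b(\mathcal P)/6$ tests in expectation on some extension.*

The proof is in Appendix A. By (ii) and (iii), AB-SF is within a factor $16+8\lambda/b$ of the best algorithm tailored to $\mathcal P$, even one with unlimited computation. This factor is at most logarithmic in the optimum. It is constant when the old PAG has bounded degree, and also when $b\ge\lambda$.

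**Corollary 4.**

*(a) For a fixed finite feature set and a consistent CI test, AB-SF is asymptotically consistent.*

*(b) Fix $b$. A class of old PAGs admits updates with polynomially many tests if and only if $N$ (for $b=1$) or $a_0$ (for $b\ge2$) is polynomially bounded on the class. In that case AB-SF runs in polynomial time.*

*(c) If $|Mb_{\mathbf O}(X)|\le m$ for all old $X$, then any single arrival costs at most $(m+1)2^mn$ tests.*

*Proof.* For (a), the oracle run performs a fixed finite list of tests. The sample run agrees with it whenever all of these are answered correctly, and this has probability tending to one. Part (b) follows from Theorem 3 and $N\le a_1\le na_0$. For (c), every blanket of $X$ is a subset of $Mb_{\mathbf O}(X)$, and $\Delta\le m$. □

The optimality in Theorem 3 is for each old PAG against the worst new features. On particular extensions, another algorithm may stop sooner. Alternating the tests of AB-SF with those of any other correct algorithm, such as FCI-SF, attains the better of the two counts within a factor of two.

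### 5.3 Example of an Update

Let $\mathcal P$ be $X_1\,{\circ}{-}{\circ}\,X_2\,{\circ}{-}{\circ}\,X_3$, and let the true extension be $X_1\leftarrow H\to X_2\to X_3$. Every subset of the old features except $\{X_1,X_3\}$ belongs to $\mathcal A(\mathcal P)$. Hence $\mathcal B(X_1)=\mathcal B(X_3)=\{\emptyset,\{X_2\}\}$, and $\mathcal B(X_2)$ consists of the four subsets of $\{X_1,X_3\}$.

Phase 3 performs eight tests with endpoint $H$ and four distinct tests on old edges. The blanket $\{X_2\}$ of $X_3$ reveals $X_3\perp_m H\mid X_2$. The blanket $\{X_2\}$ of $X_1$, with its free neighbor $X_2$, reveals $X_1\perp_m X_2\mid H$. Phase 4 returns the path $X_1,H,X_2,X_3$ with circles at all ends.

## 6 Update Costs for Standard Graph Families

Table 2 gives the optimal cost for five families of old graphs. These values are derived analytically. In every row, FCI-SF needs at least $n2^{n-1}$ tests for a single arrival in the worst case.

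**Table 2:** Optimal worst-case numbers of tests.

| A member of $[\mathcal P]$ | $N$ | $Q_1(\mathcal P)$ | $Q_2(\mathcal P)$ |
|---|---|---|---|
| No edges | $n$ | $\Theta(n)$ | $\Theta(n2^n)$ |
| Directed path | $4n-4$ | $\Theta(n)$ | $\Theta(n^3)$ |
| Bidirected path | $\binom{n+2}{3}$ | $\Theta(n^3)$ | $\Theta(n2^n)$ |
| Bidirected complete binary tree | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $\Theta(n2^n)$ |
| Complete graph | $n2^{n-1}$ | $\Theta(n^22^n)$ | $\Theta(n^22^n)$ |

The first four rows have bounded degree, so $Q_b=\Theta(W_b)$. For the directed path, Proposition 5 shows that $\mathcal A(\mathcal P)$ consists of the intervals and the empty set. The blankets of a vertex are then the subsets of its neighbors. In a bidirected graph every set is ancestral, and $N$ is the sum of the sizes of all connected vertex sets. The tree shows that an old graph of degree three can already force exponential cost.

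For the last row, take any new test $(X,Y\mid S)$. Form a complete directed acyclic graph with the order $S$, $X$, $Y$, then the remaining vertices, and delete $X\to Y$. This test is the only independence of the resulting graph, which is therefore an extension of the complete PAG. So every new test must be performed on $\mathcal G^\top$. Here $Q_1=\Theta(\lambda N)$, which shows that the factor $\lambda$ in Theorem 3(ii) cannot be removed in general.

## 7 Conclusion

The old PAG determines the worst-case cost of the next update through a count of ancestral blankets and ancestral sets. One algorithm attains this cost within a logarithmic factor for all old PAGs and batch sizes, while remaining sound, complete and asymptotically consistent.

We have not determined whether an efficient algorithm can be within a constant factor of $Q_b(\mathcal P)$ for every PAG. Selection bias and finite-sample performance are also left open.

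## Appendix A Correctness and Optimality of the AB-SF Algorithm

We first characterize $\mathcal A(\mathcal P)$. We then analyze the listing procedure and prove the upper and lower bounds.

### A.1 Ancestral Sets of an Equivalence Class

Call a walk in $\mathcal P$ *straight* if every three consecutive vertices form an unshielded path that is not a v-structure. Its two ends may coincide. Call $A\subseteq\mathbf O$ *closed* if:

- **(C1)** whenever $Z\to U$ is in $\mathcal P$ and $U\in A$, also $Z\in A$;
- **(C2)** every straight walk with both ends in $A$ lies in $A$.

**Proposition 5.** *A set belongs to $\mathcal A(\mathcal P)$ if and only if it is closed. Hence $\mathcal A(\mathcal P)$ is closed under intersection, and $\mathrm{cl}(J)$ exists and is computable in polynomial time.*

*Proof.* **Necessity.** Let $A$ be ancestral in $\mathcal M\in[\mathcal P]$. Condition (C1) is immediate. Suppose that a straight walk with both ends in $A$ steps from $A$ to a vertex $Z\notin A$. In $\mathcal M$ this edge points into $Z$. The walk has no colliders, so all of its later edges are directed forward. Then $Z$ is an ancestor of the last vertex, a contradiction.

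**Sufficiency.** Let $A$ be closed. We construct a suitable member of $[\mathcal P]$, and then turn its directed edges entering $A$ into bidirected edges.

Two observations are needed. First, by (F5), an edge $U\,{\ast}{\to}\,X$ of $\mathcal P$ forces $U\,{\ast}{\to}\,Y$ for every $Y$ reachable from $X$ in the circle graph without passing through $U$. So adjacent vertices in one component of the circle graph are joined by ${\circ}{-}{\circ}$. Otherwise their edge would be some $U\,{\ast}{\to}\,X$, and propagation along a circle path from $X$ to $U$ would put an arrowhead on the last edge of that path.

Second, call an ordering of an undirected graph *perfect* if the earlier neighbors of every vertex form a clique. A chordal graph has a perfect ordering that begins with any given clique $K$. To obtain one, repeatedly remove a simplicial vertex outside $K$ and place it last. This is possible because a noncomplete chordal graph has two nonadjacent simplicial vertices (Dirac 1961).

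*Step 1: the starting MAG.* Let $D$ be a component of the circle graph restricted to $\mathbf O\setminus A$. Let $K$ be the set of $U\in A$ with $Z\,{\circ}{-}{\ast}\,U$ for some $Z\in D$. Let $\Gamma_D$ be the skeleton of $\mathcal P$ induced on $D\cup K$.

Every edge between $Z'\in D$ and $U\in K$ has a circle at $Z'$. A tail is excluded by (C1). An arrowhead would propagate to all of $D$, contradicting $U\in K$. Edges within $D$ are circle edges. Consequently, no unshielded path in $\Gamma_D$ with middle vertex in $D$ is a v-structure.

The set $K$ is a clique. Otherwise a shortest path through $D$ between two nonadjacent vertices of $K$ would be straight, violating (C2).

The graph $\Gamma_D$ is chordal. A chordless cycle of length at least four cannot lie within the clique $K$, nor within $D$ by (F6). If it meets both sets, take a maximal run of vertices of $D$ on the cycle, together with the vertex of $K$ at each end. This is a straight walk violating (C2).

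Choose a perfect ordering of $\Gamma_D$ beginning with $K$, and direct the edges within $D$ from earlier to later. Do this for every $D$. Direct the circle edges within $A$ by a perfect ordering of the circle graph on $A$. Direct all remaining circle edges away from $A$. This orientation of the circle graph is acyclic, and the parents of each vertex in it form a clique. So (F6) yields a MAG $\mathcal M_0\in[\mathcal P]$.

Call an edge $Z\to U$ of $\mathcal M_0$ *bad* if $Z\notin A$ and $U\in A$. By (C1) and the construction, it appears in $\mathcal P$ as $Z\,{\circ}{\to}\,U$. Bad edges have the following property.

> **(★)** Let $Z\to U$ be bad and $Y\ne U$. If $Y\,{\ast}{\to}\,Z$ is in $\mathcal M_0$, or if $Z\to Y$ is bad, then $Y$ is adjacent to $U$.

If $Y\,{\ast}{\to}\,Z$ is already in $\mathcal P$, this is (F5). In the other cases, $Y$ and $U$ are both earlier neighbors of $Z$ in the ordering of $\Gamma_D$, where $Z\in D$.

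*Step 2: removing the bad edges.* The order of the changes and the final induction below follow the strategy of Zhang and Spirtes (2005, Theorem 1).

Fix a topological order $\prec$ of $\mathcal M_0$. Make the bad edges bidirected one at a time. Take their tails in decreasing order and, for a common tail, their heads in increasing order. Suppose that the current graph $\mathcal M$ is in $[\mathcal P]$ and that $Z\to U$ is next. Every directed edge of $\mathcal M$ is an edge of $\mathcal M_0$. We verify the conditions of (F7).

*(t1).* Another directed path from $Z$ to $U$ would enter $A$ through a different unchanged bad edge $Z'\to U'$, with $Z\preceq Z'$ and $U'\preceq U$. That edge would have been changed earlier.

*(t2).* Suppose $Y\to Z$ is in $\mathcal M$. By (★), $Y$ is adjacent to $U$. Since $Y\to Z\to U$ is in $\mathcal M_0$, so is $Y\to U$. This edge is unchanged because $Y\prec Z$.

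Suppose instead that $Y\leftrightarrow Z$ is in $\mathcal M$. This edge is either bidirected in $\mathcal M_0$ or a changed bad edge $Z\to Y$. By (★), $Y$ is adjacent to $U$. The orientation $U\to Y$ would make $Z$ an ancestor of $Y$, so $Y\,{\ast}{\to}\,U$.

*(t3).* Suppose that $\langle C_0,\dots,C_m,Z,U\rangle$ is discriminating in $\mathcal M$, with $m$ minimal, and write $C_{m+1}=Z$. The edge $Z\to C_m$ would violate (t1). Hence $C_i\leftrightarrow C_{i+1}$ for $1\le i\le m$.

We claim that all arrowheads at $C_1,\dots,C_m$ on this path are in $\mathcal P$. For $1\le i\le m$, the edge $C_i\to U$ is still directed, so either $C_i\in A$ or $C_i\prec Z$. In both cases no mark at $C_i$ has been changed. An arrowhead of $\mathcal M_0$ that is absent from $\mathcal P$ lies on a circle edge, and such edges remain directed in $\mathcal M$. Thus the only possible exception to the claim is an edge $C_0\to C_1$ that is a circle edge of $\mathcal P$.

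In that case $\mathcal P$ contains $C_2\,{\ast}{\to}\,C_1\,{\circ}{-}{\circ}\,C_0$, so it contains $C_2\,{\ast}{\to}\,C_0$ by (F5). In $\mathcal M$ this edge is bidirected, since $C_2\to C_0\to C_1\leftrightarrow C_2$ is forbidden. If $m=1$, then (t2) makes $C_0$ adjacent to $U$. If $m\ge2$, omitting $C_1$ gives a shorter discriminating path. Both are contradictions, which proves the claim.

Now take any $\mathcal M'\in[\mathcal P]$. By the claim, $C_1,\dots,C_m$ are colliders on the path in $\mathcal M'$. We show by induction that $C_i\to U$ is in $\mathcal M'$ for $1\le i\le m+1$.

For $i=1$, this holds because $\langle C_0,C_1,U\rangle$ is unshielded and not a v-structure. For $i\ge2$, the path $\langle C_0,\dots,C_i,U\rangle$ is discriminating in both $\mathcal M$ and $\mathcal M'$. By (F3), $C_i$ is not a collider on it in $\mathcal M'$. So $\mathcal M'$ contains $C_i\to U$ or $C_i\to C_{i-1}\to U$, and the latter also forces $C_i\to U$.

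Hence $Z\to U$ is in every member of $[\mathcal P]$. This contradicts the circle at $Z$ and proves (t3).

By (F7), every change stays within $[\mathcal P]$. The final MAG has no directed edge entering $A$ from outside, so $A$ is ancestral in it.

**Consequences.** The set $\mathbf O$ is closed, and both conditions are preserved by intersection. To compute $\mathrm{cl}(J)$, repeatedly add the vertices required by (C1) and (C2). Straight walks are found by reachability in the directed graph on ordered adjacent pairs in which $(X,Y)$ points to $(Y,Z)$ whenever $\langle X,Y,Z\rangle$ is straight. □

### A.2 Listing the Blankets

**Proposition 6.** *The call List$(X,\emptyset,\emptyset)$ outputs exactly the members of $\mathcal B(X)$, each once, with polynomial delay.*

*Proof.* Say that $A\in\mathcal A(\mathcal P)$ *fits* a call if $B\cup\{X\}\subseteq A$ and $A\cap E=\emptyset$. By Proposition 5, a call passes line 1 exactly when some set fits it. Every $A\in\mathcal A(\mathcal P)$ containing $X$ fits the initial call. A set that fits a branching call fits exactly one of its two subcalls.

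Suppose that $A$ fits a call that outputs $B$. Line 2 ensures that $B\subseteq Mb_A(X)$. If a collider path from $X$ within $A$ left $B\cup\{X\}$, its first vertex outside that set would be eligible in line 2. Hence $B=Mb_A(X)$, and the outputs are exactly the ancestral blankets.

Two outputs differ at the vertex $Z$ on which their branches split. The recursion has depth at most $n$, and every call that passes line 1 leads to an output. So the delay is polynomial. □

### A.3 The Upper Bound

Write $L_b=W_b(\mathcal P)-bN$.

**Proposition 7.** *On every extension of $\mathcal P$, AB-SF returns the correct PAG after at most $(1+\lambda)N+(8+4\lambda/b)L_b$ tests.*

*Proof.* **Correctness.** By induction it suffices to treat an extension $\mathcal G$ by one feature $H$. Old nonadjacent pairs keep their separating sets, which is the independence preservation property of De Miguel et al. (2026). Phase 3 deletes an edge only when it finds a separating set. By Proposition 2, it deletes every edge at $H$ that is absent from $\mathcal G$.

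Let $X,Y$ be adjacent in $\mathcal P$ but not in $\mathcal G$. Name them so that $Y\notin An_{\mathcal G}(\{X\})$, and take $A,B$ as in Proposition 2. The vertex $Y$ has no child in $An_{\mathcal G}(\{X,Y\})$, so removing it leaves an ancestral set. Hence $A\setminus\{Y\}\in\mathcal A(\mathcal P)$. Since $Y\in B\subseteq A$, we get $Y\in Fr(X,B\cup\{X\})$. So Phase 3 performs the separating test of Proposition 2. The skeleton is therefore correct, and (F4) applies.

**Cost of the first feature.** We claim that

$$|Fr(X,J)|\le\lambda\qquad\text{whenever }X\in J\subseteq\mathbf O.\tag{1}$$

Put $F=Fr(X,J)$. Clearly $|F|\le\Delta$. For $R\subseteq F$, the set $A_R=\mathrm{cl}(J\setminus R)$ contains $X$ and $F\setminus R$. It omits each $Y\in R$, because $A_R\subseteq\mathrm{cl}(J\setminus\{Y\})$. All members of $F$ are adjacent to $X$, so $Mb_{A_R}(X)\cap F=F\setminus R$.

These blankets are distinct, which gives $2^{|F|}\le N$ and proves (1). The first feature therefore costs at most $(1+\lambda)N$ tests.

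**Cost of the remaining features.** For $1\le j<b$, let $\mathcal P_j$ be the PAG after $j$ features of the batch. Every member of $[\mathcal P_j]$ projects to a member of $[\mathcal P]$. Thus $A'\in\mathcal A(\mathcal P_j)$ implies $A'\cap\mathbf O\in\mathcal A(\mathcal P)$, and so

$$\sum_{A'\in\mathcal A(\mathcal P_j)}|A'|\le 2^ja_1+j2^{j-1}a_0.\tag{2}$$

The same implication bounds the free neighbors. Suppose $X,Y\in\mathbf O$ and $Y\in Fr(X,J)$ in $\mathcal P_j$. Some member of $\mathcal A(\mathcal P_j)$ contains $J\setminus\{Y\}$ and omits $Y$. Intersecting it with $\mathbf O$ shows that $Y\in Fr(X,J\cap\mathbf O)$ in $\mathcal P$. By (1), there are at most $\lambda$ such vertices $Y$.

Charge each vertex–blanket pair $(X,B)$ of $\mathcal P_j$ to one set $A'\in\mathcal A(\mathcal P_j)$ with $X\in A'$ and $B=Mb_{A'}(X)$. The pair causes at most $1+\lambda+j$ tests if $X\in\mathbf O$, and at most $1+|B|\le|A'|$ tests otherwise. Each $A'$ receives at most one pair for each of its vertices, and at most $j$ of these vertices are new. Its total charge is therefore at most

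$$(1+\lambda+2j)|A'|\le(\lambda+2b)|A'|.$$

Summing the right side of (2) over $1\le j<b$ gives at most

$$(2^b-2)a_1+(b-1)2^{b-1}a_0\le 4L_b/b.$$

So the remaining features cost at most $(8+4\lambda/b)L_b$ tests. □

### A.4 The Lower Bound

Say that a new test *detects* an extension if it reports independence there.

**Proposition 8.** *There is a family of $W_b(\mathcal P)$ extensions of $\mathcal P$, none equivalent to $\mathcal G^\top$, such that each new test detects at most two of them.*

*Proof.* **Construction.** Choose $A\in\mathcal A(\mathcal P)$ and a MAG $\mathcal M\in[\mathcal P]$ in which $A$ is ancestral. Choose a nonempty $T\subseteq\mathbf H$, a vertex $H\in T$, and a vertex $X\in(A\cup T)\setminus\{H\}$.

Order the new features so that $T$ comes first and ends with $H$. If $X$ is new, place it immediately before $H$. Form the full extension of $\mathcal M$ for this order. Make every edge between $\mathbf O\setminus A$ and $T$ bidirected, and delete $X\to H$. Call the result $\mathcal G$.

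The graph $\mathcal G$ has no directed cycle, and both $\mathbf O$ and $A\cup T$ are ancestral sets in it. Hence no bidirected edge joins a vertex to one of its ancestors. By (F2), the m-separations among old features are those of $\mathcal M$. In $\mathcal G[A\cup T]$, every edge at $H$ is a directed edge into $H$, so (F2) also gives

$$X\perp_m H\mid (A\cup T)\setminus\{X,H\}.\tag{3}$$

Thus $\mathcal G$ is a MAG and an extension of $\mathcal P$. Its skeleton differs from that of $\mathcal G^\top$.

A detecting test involves no vertex of $\mathbf H\setminus T$. Such a vertex is adjacent to all others, so it cannot be an endpoint. It is then a common child of both endpoints, so it cannot be in the conditioning set either. Below, $S$ denotes the conditioning set of a detecting test.

**Case $|T|\ge2$.** We show that (3) is the only detecting test.

Suppose both endpoints are old, so that $S$ meets $T$. Every vertex of $T$ is adjacent to all old features, except $H$ when $X$ is old. In that exceptional case, the other vertices of $T$ are parents of $H$. So some vertex of $T\cap An(S)$ is adjacent to both endpoints. It is a collider between them, which gives an m-connecting path. The endpoints must therefore be $X$ and $H$, the only nonadjacent pair involving a new feature.

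If $X$ is new, each vertex of $(A\cup T)\setminus\{X,H\}$ is a common parent of $X$ and $H$, and so lies in $S$. Each $Z\in\mathbf O\setminus A$ gives a path $X\leftrightarrow Z\leftrightarrow H$, and so lies outside $S$.

If $X$ is old, the paths $X\to H'\to H$ force every $H'\in T\setminus\{H\}$ into $S$. Fix one such $H'$. The paths $X\to H'\leftarrow Z\to H$ force every $Z\in A\setminus\{X\}$ into $S$. The paths $X\to H'\leftrightarrow Z\leftrightarrow H$ exclude every $Z\in\mathbf O\setminus A$.

In both situations the test is (3). This test determines $A$, $T$ and the unordered pair $\{X,H\}$. Include in the family one extension for each choice of these. Their number is

$$\sum_{A\in\mathcal A(\mathcal P)}\ \sum_{t=2}^b\binom bt\left(t|A|+\binom t2\right)=L_b.$$

**Case $T=\{H\}$.** Here $X\in A$. Every old feature other than $X$ has an edge into $H$, so $X$ is an endpoint of every detecting test. The other endpoint $Y$ is either $H$, or an old feature with $H\in S$. Put $S_0=S\cap\mathbf O$. We show that

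$$Mb_{S_0\cup\{X\}}(X)=Mb_A(X).\tag{4}$$

Let $\pi$ be a collider path in $\mathcal M$ from $X$ to some $Z\ne X$, with interior in $A\cap S_0$. The vertex $Y$ is not interior to $\pi$, because $Y\notin S$. Also $Y\ne Z$, because otherwise $\pi$ would be m-connecting. Extend $\pi$ by the edge $Z\,{\ast}{\to}\,H$ and, if $Y$ is old, by $H\,{\leftarrow}{\ast}\,Y$. This gives a path from $X$ to $Y$ that can be blocked only at $Z$.

- If $Z\in A\setminus S_0$, then $Z\to H$, so $Z$ is a non-collider outside $S$.
- If $Z\in S_0\setminus A$, then its predecessor lies in the ancestral set $A$, so their edge points into $Z$. Since $Z\leftrightarrow H$, the vertex $Z$ is a collider in $S$.

In either case the path would be m-connecting. Therefore $Z\in A$ if and only if $Z\in S_0$. By induction on length, a collider path from $X$ lies in $A$ if and only if it lies in $S_0\cup\{X\}$. This proves (4).

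For each $H\in\mathbf H$, $X\in\mathbf O$ and $B\in\mathcal B(X)$, include in the family one such extension with $Mb_A(X)=B$. There are $bN$ of them.

A detecting test determines $H$, which is its only new feature, and leaves at most two choices for $X$. Given $X$, equation (4) determines $B$, because its left side does not depend on $\mathcal M$. So a test involving exactly one new feature detects at most two members of the family. A test involving several new features detects at most one. The family has $bN+L_b=W_b(\mathcal P)$ members. □

### A.5 Proof of Theorem 3

The projection of $\mathcal G^*$ after a batch is an extension of the PAG before that batch. So (i) follows from Proposition 7 by induction over the batches. The same proposition gives the test counts in (ii), since $L_1=0$ and $(1+\lambda)N\le(8+4\lambda/b)\,bN$. The running time follows from Propositions 5 and 6 and (F4), because every listed blanket yields at least one test.

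For (iii), run a deterministic update algorithm on $\mathcal G^\top$. Suppose that none of its tests detects some member $\mathcal G$ of the family in Proposition 8. By Proposition 1, it receives the same answers on $\mathcal G$ and returns the same PAG, so one of the two outputs is wrong. Hence it must detect every member, which takes at least $W_b(\mathcal P)/2$ tests.

For a randomized algorithm, use the same random choices on $\mathcal G^\top$ and $\mathcal G$. The two runs agree until a test detects $\mathcal G$. The PAG of $\mathcal G^\top$ is returned with probability at least $2/3$ in the first run and at most $1/3$ in the second. So the run on $\mathcal G^\top$ contains a test detecting $\mathcal G$ with probability at least $1/3$. The expected number of detected members is therefore at least $W_b(\mathcal P)/3$, and the expected number of tests is at least $W_b(\mathcal P)/6$. □
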